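\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Compressed Sensing of Approximately-Sparse Signals: The Optimal Matrices to Leading Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An approximately sparse signal has a fraction $\rho$ of large components, the others being Gaussian with a small variance $\eps$. Its Bayes-optimal reconstruction is well understood for Gaussian measurement matrices. We ask how well an arbitrary matrix can do, and which matrices do best. We answer to leading order as $\eps\to0$, at every fixed measurement rate $\alpha\in(\rho,1)$, when a large component is a Gaussian plus an optional centered sub-Gaussian variable. First, no matrix has mean-squared error below $\eps\,\alpha(1-\alpha)/(\alpha-\rho)-O(\eps^2)$. Second, for large systems this leading term is attained by every unit-norm tight frame whose coherence is of the order of the Welch bound, including explicit partial Fourier matrices. These deterministic matrices therefore allow stable reconstruction at all rates above $\rho$, by an estimator that we do not claim to be efficient. Finally, when the squared error of each component is capped at a large multiple of $\eps$, a sequence of matrices is optimal if and only if an explicit fourth moment of the projection on its row space tends to zero. This condition is also necessary for the uncapped error, and it excludes matrices with boundedly many non-zero entries per row and column.
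\end{abstract}

\section{Introduction}

Compressed sensing recovers a signal from fewer linear measurements than it has components. When the statistics of the signal are known, one can ask for the smallest error that a given number of measurements permits. This involves two optimizations, one over the estimator and one over the measurement matrix.

The first has been carried out for Gaussian matrices. Barbier, Krzakala, M\'ezard and Zdeborov\'a \cite{BKMZ} computed the Bayes-optimal mean-squared error (MSE) for approximately sparse signals. When the small components are small enough, they found a range of rates $\alpha_{\rm opt}<\alpha<\alpha_{\rm BP}$ in which this error is low but message passing fails to reach it. They closed the gap with seeding (spatially coupled) matrices.

The benchmark in that work is the Bayes error of one particular ensemble, so some other matrix might do much better. Moreover, as its authors point out, the analysis does not extend directly to fast transforms or to sparse matrices. In this paper we treat all matrices at once. We find the best possible error to leading order in the variance of the small components, and we identify the property of a matrix that decides whether it reaches this error.

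\subsection{Definitions}

Fix $0<\rho<\alpha<1$. The signal $x\in\mathbb R^N$ has iid components with law
\begin{equation}
\rho\,\phi+(1-\rho)\,\mathcal N(0,\eps),\qquad 0<\eps<1 .
\end{equation}
We assume throughout that $\phi$ is the law of $g+\mu$, where $g$ is standard normal and $\mu$ is independent, centered and sub-Gaussian. The two-Gaussian model of \cite{BKMZ} is the case $\mu=0$. After rescaling, any centered finite mixture of non-degenerate Gaussians is allowed as $\phi$.

Let $B$ be the set of large components. For a set $T$, let $D_T$ be the diagonal matrix with entries $1$ on $T$ and $\eps$ elsewhere. Then
\begin{equation}\label{zeta}
x=D_B^{1/2}\zeta,\qquad \zeta_i=g_i+\mu_i\mathbf 1\{i\in B\}.
\end{equation}

We observe $y=Fx$. Only the row space of $F$ matters, so we take $F$ to be $M\times N$ with orthonormal rows, and we put
\begin{equation}
P=F^{\top}F,\qquad Q=P-\tfrac MN I .
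\end{equation}
The Bayes-optimal MSE and its capped version are
\begin{align}
E(F)&=\tfrac1N\,\E\,|x-\E[x\mid y]|^2,\\
E_K(F)&=\inf_{\hat x}\tfrac1N\sum_i\E\min\{(\hat x_i(y)-x_i)^2,K\eps\},
\end{align}
where $|\cdot|$ is the Euclidean norm. Clearly $E_K\le E$.

Every sequence of matrices below has $N\to\infty$ and $M/N\to\alpha$. We call a sequence \emph{diffuse} if
\begin{equation}
\gamma(F):=\frac1N\sum_{i,j}Q_{ij}^4\longrightarrow0 .
\end{equation}
We call it \emph{$\Gamma$-incoherent} if
\begin{equation}\label{incoh}
\sum_jQ_{ij}^4\le\Gamma/N\quad\text{for all but $o(N)$ indices }i .
\end{equation}
Since $\|Q\|\le1$, an incoherent sequence is diffuse. Unit-norm tight frames with coherence at most $A/\sqrt M$ have $Q_{ii}=0$ and $|Q_{ij}|\le A/\sqrt N$, so they are $A^4$-incoherent. Further examples are given in Sec.~\ref{examples}. Finally, we set
\begin{equation}
\kappa=\frac{\alpha-\rho}{1-\rho},\qquad c_*=\frac{\alpha(1-\alpha)}{\alpha-\rho}.
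\end{equation}

\subsection{Related works}

For Gaussian matrices the replica formula used in \cite{BKMZ} has been made rigorous \cite{RP,BKMMZ}. Seeding \cite{KMSSZ} was analyzed in \cite{DJM,YJNP}.

Wu and Verd\'u \cite{WV} showed that Gaussian matrices reach the optimal threshold for the stable reconstruction of exactly sparse signals. They asked for deterministic matrices that do the same. Guo and Davies \cite{GD} defined the sample distortion function, which is the infimum of $E(F)$ over all matrices of rate $\alpha$. For the two-Gaussian model with $\alpha>\rho$ and $\eps\to0$, the better of their two lower bounds is $(1-\alpha)\eps$. This falls short of $c_*\eps$ by a factor that diverges as $\alpha\downarrow\rho$.

Specially selected rows of a Hadamard matrix reach the noiseless threshold through polarization \cite{HA}. The classical guarantees based on coherence alone require a sparsity of order $M/\log N$ \cite{Tropp1,CP}. At linear sparsity, many deterministic matrices behave like Gaussian ones under $\ell_1$ minimization \cite{MJGD}, and state evolution is universal over large classes of them \cite{DLS,WZF}. This universality gives no low-error estimator below $\alpha_{\rm BP}$. Universality of the Bayes-optimal error was left open in \cite{LFSW}.

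When $B$ is known, the problem concerns random submatrices of $F$. Haikin, Zamir and Gavish \cite{HZG} observed that structured frames have the same submatrix spectrum as random ones, and this was proved for various frames in \cite{MMP,Kun}. Lemma~\ref{spectrum} is a result of that kind for diffuse sequences.

We borrow three other ideas. The sum rule (\ref{sum}) is familiar from multiuser detection \cite{TH}. The bound (\ref{detgain}) is a quantitative relative of Tropp's rank argument for generic sparse signals \cite{Tropp2}. Sec.~\ref{remove} uses Maurey's sampling method, as Rudelson and Vershynin did for random Fourier measurements \cite{RV}.

\subsection{Our contribution}

The first result holds at every size.

\begin{theorem}\label{T1}
There is $C=C(\rho,\alpha)$ such that, for all $N$, all $\eps\in(0,1)$ and every matrix $F$ of rank at most $\alpha N$,
\[
E(F)\ge c_*\eps-C\eps^2 .
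\]
\end{theorem}

The second, which is our main result, shows that this bound is attained without any randomness in the matrix.

\begin{theorem}\label{T2}
There are $C$ and $\eps_0>0$, depending only on $\rho$, $\alpha$, $\Gamma$ and the sub-Gaussian norm of $\mu$, such that every $\Gamma$-incoherent sequence satisfies
\[
\limsup_{N\to\infty}E(F)\le c_*\eps\,(1+C\eps^{\kappa/80})\qquad(\eps<\eps_0).
\]
\end{theorem}

Gaussian matrices are incoherent. Hence the sample distortion function is $c_*\eps(1+o(1))$ as $\eps\to0$, and the benchmark of \cite{BKMZ} is, to leading order, the optimum over all matrices. For small enough $\eps$, Theorem~\ref{T2} covers every fixed rate above $\rho$, including those below $\alpha_{\rm BP}$.

The third result identifies the optimal matrices.

\begin{theorem}\label{T3}
For any sequence of matrices with $M/N\to\alpha$, let
\[
R=\lim_{K\to\infty}\limsup_{\eps\to0}\limsup_{N\to\infty}E_K(F)/\eps .
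\]
Then $R=c_*$ if and only if the sequence is diffuse. Moreover, for some $c=c(\rho,\alpha)>0$, both $R$ and $\liminf_{\eps\to0}\limsup_NE(F)/\eps$ are at least $c_*+c\limsup_N\gamma(F)^4$.
\end{theorem}

The lower bounds come from revealing $B$ to the estimator. The upper bounds are harder, because an incoherent matrix may have kernel vectors with only $O(\sqrt N)$ non-zero entries, so no restricted isometry property is available at linear sparsity. We compare the signal with a sample from the posterior and proceed in three steps:
\begin{enumerate}
\item The two have almost the same large components.
\item The error caused by their disagreement is close to a sparse kernel vector.
\item Such vectors have too few possible shapes for any of them to fit a random signal.
\end{enumerate}

\section{Bayes optimal reconstruction with an arbitrary matrix}

\subsection{Reminder of the oracle estimator}

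Let $\omega>0$. For a set $T$, write $F_T$ for the corresponding columns of $F$, and let
\begin{equation}
\Sigma_T=I+\omega F_TF_T^{\top}.
\end{equation}
Let $V$ contain each index independently with probability $q$, and put $v_i=\mathbf 1\{i\in V\}$ and $H=F^{\top}\Sigma_V^{-1}F$. Then $0\preceq H\preceq P$ and $HP=H$. Let $H^i$ and $H^{ij}$ be the same matrix with $i$, or with $i$ and $j$, removed from $V$. Define
\[
t_i=H^i_{ii}\in[0,1].
\]
This number is independent of $v_i$ and non-increasing in $\omega$. The brackets $\av{\cdot}$ denote the expectation combined with the average over $i$.

The Sherman--Morrison formula gives
\begin{equation}\label{SM}
H=H^i-\frac{\omega v_iH^i_{\cdot i}H^i_{i\cdot}}{1+\omega t_i},\qquad
H_{\cdot i}=\frac{H^i_{\cdot i}}{1+\omega v_it_i}.
\end{equation}
Applying the second identity twice, we get for $i\ne j$
\begin{equation}\label{compare}
|H_{ij}|\le|H^{ij}_{ij}|\le(1+\omega)^2|H_{ij}| .
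\end{equation}

We also have
\begin{equation}\label{basic}
P=F^{\top}\Sigma_V^{-1}\Sigma_VF=H+\omega H\operatorname{diag}(v)P .
\end{equation}
The expected trace of (\ref{basic}) is the sum rule
\begin{equation}\label{sum}
\av{\ell(t_i)}=\frac MN,\qquad \ell(t)=(1-q)t+q-\frac{q(1-t)}{1+\omega t}.
\end{equation}
The function $\ell$ increases from $0$ to $1$ on $[0,1]$, with $\ell'\ge1-q$.

Now set $\psi(t)=q\omega/(1+\omega t)$ and $\beta(t)=1-q+q/(1+\omega t)$. By (\ref{SM}), the $i$th columns of $\E[\omega H\operatorname{diag}(v)]$ and $\E H$ are $\E[\psi(t_i)H^i_{\cdot i}]$ and $\E[\beta(t_i)H^i_{\cdot i}]$. Since $|H^i_{\cdot i}|^2\le t_i$, the expectation of (\ref{basic}) gives, for every real $\theta$,
\begin{equation}\label{mean}
\tfrac1N\|P-(1+\theta)\E H\|_{\rm F}^2\le\av{(\psi(t_i)-\theta\beta(t_i))^2\,t_i}.
\end{equation}

Unless stated otherwise, we now take $V=B$, $q=\rho$ and $\omega=1/\eps-1$, so that $FD_TF^{\top}=\eps\Sigma_T$. The oracle estimator associated with a set $T$ is
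\begin{equation}\label{oracle}
\hat x(T)=\eps^{-1}D_TF^{\top}\Sigma_T^{-1}y,\qquad F\hat x(T)=y .
\end{equation}
Given $y$, $B$ and all the $\mu_i$, the signal is Gaussian with covariance $\Omega=D_B-\eps^{-1}D_BHD_B$. By (\ref{SM}),
\begin{equation}\label{var}
\frac{\Omega_{ii}}{\eps}=\begin{cases}1-t_i,&i\notin B,\\ f(t_i),&i\in B,\end{cases}
\qquad f(t)=\frac{1-t}{t+\eps(1-t)} .
\end{equation}
In this notation $\ell(t)=(1-\rho)t+\rho-\rho\eps f(t)$. The solution $t_\eps$ of $\ell(t_\eps)=\alpha$ therefore satisfies
\begin{equation}\label{teps}
t_\eps=\kappa+\frac{\rho\,\eps f(t_\eps)}{1-\rho},\qquad \kappa\le t_\eps\le\kappa+O(\eps).
\end{equation}

\subsection{Optimal reconstruction limit}

\begin{proof}[Proof of Theorem~\ref{T1}]
Put $\bar t=\av{t_i}$ and $\bar f=\av{f(t_i)}$. Since $M\le\alpha N$, the sum rule gives $\bar t\le\kappa+\rho\eps\bar f/(1-\rho)$.

The function $f$ is convex and decreasing. If $\bar f<f(t_\eps)$, then $\bar t<t_\eps$ by (\ref{teps}), and hence $\bar f\ge f(\bar t)>f(t_\eps)$, a contradiction. So $\bar f\ge f(t_\eps)$.

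Revealing $B$ and the $\mu_i$ cannot increase the Bayes error. By (\ref{var}),
\begin{align*}
E(F)/\eps&\ge(1-\rho)(1-\bar t)+\rho\bar f\\
&\ge1-\alpha+\rho(1-\eps)f(t_\eps).
\end{align*}
The last expression is $1-\alpha+\rho(1-\kappa)/\kappa+O(\eps)=c_*+O(\eps)$.
\end{proof}

\section{The condition for optimality}

Equality in the argument above requires the numbers $t_i$ to be nearly constant. We now show that this happens precisely for diffuse matrices.

\subsection{Optimal matrices are diffuse}

\begin{lemma}\label{rigid}
Let $\eps\le1/2$ and $\delta=\av{(t_i-\kappa)^2}^{1/2}$. Then, with $C=C(\rho,\alpha)$,
\[
\gamma(F)\le C\big(\sqrt\delta+\eps+|M/N-\alpha|\big).
\]
\end{lemma}

\begin{proof}
Let $\omega_0=\min\{\delta^{-1/2},1/\eps-1\}\ge1$ and
\[
\Delta=\omega_0\delta+1/\omega_0+|M/N-\alpha| .
\]
It suffices to show $\gamma(F)\le C\Delta$. In this proof $H$, $\ell$, $\psi$ and $\beta$ are taken at $\omega_0$. We write $s_i$ for the value of $t_i$ at $\omega_0$, so that $s_i\ge t_i$.

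Treating $t\ge\kappa/2$ and $t<\kappa/2$ separately gives $\ell(t)\ge\alpha-C(|t-\kappa|+1/\omega_0)$. Since $\av{\ell(s_i)}=M/N$ and $\ell'\ge1-\rho$, it follows that $\av{s_i-t_i}\le C\Delta$. Hence
\begin{equation}\label{sconc}
\av{(s_i-\kappa)^2}\le\av{|s_i-\kappa|}\le C\Delta .
\end{equation}

Apply (\ref{mean}) with $\theta=\rho/(\alpha-\rho)$. For $s\ge\kappa/2$ we have $|\psi(s)-\theta\beta(s)|\le C(|s-\kappa|+1/\omega_0)$. For $s<\kappa/2$ we have $(\psi(s)-\theta\beta(s))^2s\le C\omega_0$. The event $s_i<\kappa/2$ implies $t_i<\kappa/2$, so its average probability is at most $C\delta$. Therefore
\begin{equation}\label{close}
\|P-(1+\theta)\E H\|_{\rm F}^2\le C\Delta N .
\end{equation}

For $j\ne i$, (\ref{SM}) and (\ref{compare}) give
\[
\E[s_i|v_j=0]-\E[s_i|v_j=1]=\E\frac{\omega_0(H^{ij}_{ij})^2}{1+\omega_0H^{ij}_{jj}}\ge\tfrac12(\E H_{ij})^2 .
\]
Bessel's inequality for the orthogonal variables $v_j-\rho$ now yields
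\[
\sum_{i\ne j}(\E H_{ij})^4\le C\sum_i\operatorname{Var}s_i\le C\Delta N .
\]

On the diagonal, $\E H_{ii}=(1-\rho)\E s_i+O(1/\omega_0)$, and $(1+\theta)(1-\rho)\kappa=\alpha$. Together with (\ref{sconc}), this shows that the fourth powers of all entries of $(1+\theta)\E H-\frac MNI$ sum to at most $C\Delta N$. The matrix in (\ref{close}) has bounded entries, so the same holds for it. The sum of these two matrices is $Q$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{T3}]
Let $\chi_K(u)=\E\min\{ug^2,K\}$. For a Gaussian posterior the capped loss is minimized by the mean. Revealing $B$ and the $\mu_i$, and using (\ref{var}) and (\ref{sum}), we get $E_K(F)/\eps\ge\av{G(t_i)}-o(1)$, where
\[
G(t)=(1-\rho)\chi_K(1-t)+\rho\chi_K(f(t))+\lambda(\ell(t)-\alpha).
\]
We choose $\lambda=1+\rho/((1-\rho)\kappa^2)$. As $K\to\infty$ and $\eps\to0$,
\[
G(t)\longrightarrow c_*+\frac{\rho(t-\kappa)^2}{\kappa^2t}
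\]
uniformly on each interval $[t_0,1]$ with $t_0>0$. On $[0,t_0]$ we have $G\ge\rho\chi_K(f(t_0))-\lambda$, and the limit of this bound exceeds $c_*+2$ if $t_0$ is small.

Hence, for every $\eta>0$, all large $K$ and all small $\eps$,
\[
G(t)\ge c_*+\rho(t-\kappa)^2-\eta\qquad(0\le t\le1).
\]
It follows that $E(F)/\eps\ge E_K(F)/\eps\ge c_*+\rho\delta^2-\eta-o(1)$. Lemma~\ref{rigid} completes the proof.
\end{proof}

\subsection{Random submatrices of a diffuse matrix}

We use the Efron--Stein inequality and its fourth-moment form \cite{BBLM}. Suppose that $Z$ is a function of independent bits and that changing bit $k$ changes $Z$ by at most $Z_k$, which may be random. Then
\[
\operatorname{Var}Z\le\E\sum_kZ_k^2,\qquad \E(Z-\E Z)^4\le C\,\E\Big(\sum_kZ_k^2\Big)^2 .
\]

\begin{lemma}\label{spectrum}
Consider a diffuse sequence, and let $0<q<\alpha$.

(a) For each $\omega>0$, $\av{(t_i-t)^2}\to0$, where $\ell(t)=\alpha$.

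(b) There is $\lambda_0=\lambda_0(q,\alpha)\in(0,1)$ such that the expected number of eigenvalues of $P_{VV}$ below $\lambda_0$ is $o(N)$.
\end{lemma}

\begin{proof}
First let $\omega$ be a small constant. Put
\[
\bar t=\av{t_i},\quad\sigma^2=\av{(t_i-\bar t)^2},\quad\xi=\tfrac1N\,\E\sum_{i\ne j}H_{ij}^4 .
\]
For $\theta=\psi(\bar t)/\beta(\bar t)\le2\omega$, the function $\psi-\theta\beta$ vanishes at $\bar t$ and is $3\omega^2$-Lipschitz. By (\ref{mean}),
\begin{equation}\label{mean2}
\|\E H-P/(1+\theta)\|_{\rm F}^2\le C\omega^4\sigma^2N .
\end{equation}

By (\ref{SM}) and (\ref{compare}), changing $v_j$ changes $t_i$ by at most $C\omega H_{ij}^2$. Thus $\av{(t_i-\E t_i)^2}\le C\omega^2\xi$. Now write
\[
t_i=(t_i-\E t_i)+\E H_{ii}+\E[t_i-t_i\beta(t_i)] .
\]
The function $t-t\beta(t)$ is $2\omega$-Lipschitz, and $\sigma$ is the $L^2$ distance from $t_i$ to the constants. Using the diagonal of (\ref{mean2}) for the middle term, we obtain
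\begin{equation}\label{sig}
\sigma\le C\omega\sqrt\xi+\gamma(F)^{1/4}+C\omega\sigma .
\end{equation}

Next, changing $v_k$ changes $H_{ij}$ by at most $C\omega|H_{ik}H_{kj}|$. Let $A$ have entries $H_{ij}^2$, and let $A_0$ be its off-diagonal part. The row sums of $A$ are at most $1$, so $\|A\|\le1$. Off the diagonal, $A^2$ agrees with $A_0A+(A-A_0)A_0$, which has Frobenius norm at most $2\|A_0\|_{\rm F}$. Consequently
\[
\sum_{i\ne j}\E(H_{ij}-\E H_{ij})^4\le C\omega^4\,\E\sum_{i\ne j}(A^2)_{ij}^2\le C\omega^4\xi N .
\]
With (\ref{mean2}) this gives $\xi\le C\gamma(F)+C\omega^4(\xi+\sigma^2)$. For small $\omega$, this inequality and (\ref{sig}) force $\xi,\sigma\to0$. The sum rule then proves (a) for small $\omega$.

Let $\nu_N$ be $1/N$ times the expected counting measure of the eigenvalues of $P_{VV}$. By (\ref{SM}),
\[
\tr(I+\omega P_{VV})^{-1}=|V|-\omega\sum_{i\in V}H_{ii}=\sum_{i\in V}\frac1{1+\omega t_i}.
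\]
So, with $z=1/\omega$ large, every weak limit $\nu$ of $\nu_N$ satisfies
\begin{equation}\label{stieltjes}
\int\frac{d\nu(\lambda)}{z+\lambda}=\frac q{z+t(z)},
\end{equation}
where
\[
t(z)=\frac{\alpha-q-z+\sqrt{(\alpha-q-z)^2+4(1-q)\alpha z}}{2(1-q)}
\]
solves $\ell(t)=\alpha$. By analyticity, (\ref{stieltjes}) holds for all $z>0$. Since $q<\alpha$, its right side is analytic near $z=0$ and real for real $z$. By Stieltjes inversion, $\nu$ has no mass near $0$, which proves (b).

For arbitrary $\omega>0$, (\ref{stieltjes}) says that $\av{(1+\omega t_i)^{-1}}\to(1+\omega t)^{-1}$. The function $\ell$ is an affine combination of $t$ and $(1+\omega t)^{-1}$, so (\ref{sum}) gives $\av{t_i}\to t$. Strong convexity of $(1+\omega t)^{-1}$ on $[0,1]$ now proves (a).
\end{proof}

\section{Reconstruction of approximately sparse signals with deterministic matrices}

Throughout this section the sequence is diffuse, $\eps$ is small and fixed, and
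\begin{equation}
L=\log(1/\eps),\qquad p=\eps^{\kappa/5}.
\end{equation}
Constants depend only on $\rho$, $\alpha$, the sub-Gaussian norm of $\mu$ and, in Sec.~\ref{remove}, $\Gamma$. The notation $o(\cdot)$ and the words ``with high probability'' (whp) refer to $N\to\infty$. A subscript $T$ on a vector sets its entries outside $T$ to zero.

Given $y$, draw $(x',B')$ from the posterior, independently of $(x,B)$. The triples $(x,B,y)$ and $(x',B',y)$ are exchangeable. Our estimator is $\hat x(B')$. It is randomized, but its risk still bounds the Bayes risk from above. Put
\[
e=x-\hat x(B),\quad e'=x'-\hat x(B'),\quad h=\hat x(B')-\hat x(B).
\]
The error of the estimator is $h-e$, and $Fh=0$.

\begin{lemma}\label{or}
We have
\begin{align*}
\E|e|^2&\le(c_*\eps+C\eps^2)N+o(N),\\
\textstyle\sum_i\E e_i^4&\le C\eps^2N+o(N).
\end{align*}
Also $\E h_i^4\le C$ for every $i$. In particular, events of probability $o(1)$ contribute $o(N)$ to $\E|h|^2$.
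\end{lemma}

\begin{proof}
The non-zero eigenvalues of $\Omega$ are the reciprocals of those of the form $z^{\top}D_B^{-1}z$ on $\ker F$. They are therefore at most $1$.

Take $\lambda_0$ from Lemma~\ref{spectrum}(b) with $q=\rho$. If $z\in\ker F$ and $z_B$ is orthogonal to the eigenvectors of $P_{BB}$ with eigenvalue below $\lambda_0$, then
\[
\lambda_0|z_B|^2\le|Fz_B|^2=|Fz_{B^c}|^2\le|z_{B^c}|^2 .
\]
For such $z$ we get $z^{\top}D_B^{-1}z\ge\lambda_0|z|^2/(2\eps)$. Hence $\E\tr\Omega^2\le C\eps^2N+o(N)$. By Lemma~\ref{spectrum}(a), (\ref{var}) and (\ref{teps}), $\E\tr\Omega=(c_*\eps+O(\eps^2))N+o(N)$.

Now $e=\Omega D_B^{-1/2}\zeta$ and $\Omega D_B^{-1}\Omega=\Omega$. Given $B$, the $\zeta_i$ are independent, centered and sub-Gaussian. Thus
\[
\E[|e|^2\mid B]\le\tr\Omega+\operatorname{Var}(\mu)\tr\Omega^2,\quad\E[e_i^4\mid B]\le C\Omega_{ii}^2 .
\]
This gives the first two claims. The third follows from $h=x'-e'-x+e$.
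\end{proof}

\subsection{Finding the large components}

\begin{lemma}\label{labels}
Whp, $|B\triangle B'|\le pN$ and $|h_{(B\cup B')^c}|^2\le C\eps pLN$.
\end{lemma}

\begin{proof}
Let $\tilde y=y/\sqrt\eps$, and for $T\subset T'$ define
\[
\mathcal Q(T,T')=\tilde y^{\top}(\Sigma_T^{-1}-\Sigma_{T'}^{-1})\tilde y\ge0 .
\]
We first record two properties that $B$ has whp.

By (\ref{zeta}), $\Sigma_B^{-1/2}\tilde y=O\zeta$, where $O$ depends only on $B$ and has orthonormal rows. If $|T'\setminus B|\le n$, the matrix $I-\Sigma_B^{1/2}\Sigma_{T'}^{-1}\Sigma_B^{1/2}$ lies between $0$ and $I$ and has rank at most $n$. So, given $B$, the variable $\mathcal Q(B,T')$ is at most the squared norm of a fixed $n$-dimensional projection of $\zeta$. It exceeds $C(n+u)$ with probability at most $\exp(-u)$ \cite{HKZ}. For $pN\le n\le N$ there are at most $\exp(nL)$ such sets $T'$. Taking $u=2nL$, we find that whp
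\begin{equation}\label{typ}
\mathcal Q(B,T')\le C_1nL
\end{equation}
for all these $n$ and $T'$, with a constant $C_1\ge1$.

Next, write $t_i(T)$ for the value of $t_i$ when $V=T$. Call $T$ regular if $\sum_i(\kappa-t_i(T))_+\le\kappa pN/20$. By Lemma~\ref{spectrum}(a) and (\ref{teps}), $B$ is regular whp. By exchangeability, $B'$ is also whp regular and satisfies (\ref{typ}).

For disjoint sets $T$ and $S$, the matrix $F_S^{\top}\Sigma_T^{-1}F_S$ has eigenvalues in $[0,1]$. On this interval $1+\omega\lambda\ge(1+\omega)^\lambda$. Therefore
\begin{equation}\label{detgain}
\frac{\det\Sigma_{T\cup S}}{\det\Sigma_T}\ge\exp\Big(L\sum_{i\in S}t_i(T)\Big).
\end{equation}

Condition on a regular $B$. Fix a regular $T$ with $n=|B\triangle T|\ge pN$ and $\det\Sigma_T\le\det\Sigma_B$. Put
\[
A=\Sigma_B^{1/2}(\Sigma_T^{-1}-\Sigma_{B\cup T}^{-1})\Sigma_B^{1/2},
\]
which has rank at most $n$. Since $\Sigma_{B\cup T}^{-1}\preceq\frac12(\Sigma_B^{-1}+\Sigma_T^{-1})$,
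\[
\det(I+A)\ge\frac{\det\frac12(\Sigma_B+\Sigma_T)}{\det\Sigma_T}\ge2^{-n}\,\frac{\det\Sigma_{B\cup T}}{\det\Sigma_T}.
\]
The second step holds because doubling the weight of one column at most doubles the determinant.

One of $B\setminus T$ and $T\setminus B$ has at least $n/2$ elements. Apply (\ref{detgain}) to that set, and use regularity and $\det\Sigma_T\le\det\Sigma_B$. This gives
\[
\det(I+A)\ge2^{-n}\eps^{-9\kappa n/20}.
\]

Given $B$ and the $\mu_i$, the vector $\Sigma_B^{-1/2}\tilde y$ is Gaussian with identity covariance. Whatever its mean, for $s>0$ we have $\E\exp(-s\mathcal Q(T,B\cup T))\le\det(I+2sA)^{-1/2}$. Take $2s=1/(C_1L)$, so that $\det(I+2sA)\ge(C_1L)^{-n}\det(I+A)$. By Markov's inequality,
\[
\Prob\big(\mathcal Q(T,B\cup T)\le C_1nL\mid B\big)\le\big(C\sqrt L\,\eps^{9\kappa/40}\big)^n .
\]

There are at most $(3/p)^n$ choices of $T$, and
\[
\sum_{n\ge pN}\big(C\sqrt L\,\eps^{\kappa/40}\big)^n=o(1).
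\]
Since $B'$ is whp regular and satisfies (\ref{typ}), the event that $|B\triangle B'|\ge pN$ and $\det\Sigma_{B'}\le\det\Sigma_B$ has probability $o(1)$. Exchangeability removes the condition on the determinants and proves the first claim.

For the second claim, note that $0\preceq\Sigma_B^{-1}-\Sigma_{B\cup B'}^{-1}\preceq I$. Hence whp
\[
|(\Sigma_B^{-1}-\Sigma_{B\cup B'}^{-1})\tilde y|^2\le\mathcal Q(B,B\cup B')\le CpLN,
\]
and the same holds with $B$ and $B'$ exchanged. By (\ref{oracle}), outside $B\cup B'$ the vector $h$ agrees with $\sqrt\eps\,F^{\top}(\Sigma_{B'}^{-1}-\Sigma_B^{-1})\tilde y$.
\end{proof}

\subsection{Localizing the remaining error}

The columns indexed by $B\cup B'$ may be linearly dependent, so $h$ could still be large on all of $B$. To exclude this we hide $B$ inside a larger random set. The vector $h$ can be described with far fewer bits than are needed to locate $B$ in that set, so it cannot be spread out and also avoid the complement of $B$.

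\begin{lemma}\label{local}
There is a random set $U$ with $|U|\le3\sqrt p\,N$ and $\E|h_{U^c}|^2\le\eps\sqrt p\,N+o(N)$.
\end{lemma}

\begin{proof}
Let $q=(\rho+\alpha)/2$. Enlarge $B$, using independent coins, to an iid set $V$ of density $q$. Given $V$, each of its elements lies outside $B$ independently with probability $\vartheta=1-\rho/q$. Take $\lambda_0$ from Lemma~\ref{spectrum}(b) for this $q$. Whp, $P_{VV}$ has at most $pN$ eigenvalues below $\lambda_0$, and we condition on such a $V$.

For each $T\supset V$ with $|T\setminus V|\le pN$, let $\mathcal K_T\subset\mathbb R^T$ be spanned by the eigenvectors of $P_{TT}$ with eigenvalue below $\lambda_0$. By interlacing, $\dim\mathcal K_T\le2pN$. Choose an $\eps$-net of its unit ball with at most $(3/\eps)^{2pN}$ points. These nets depend only on $V$, and together they have at most $\exp(CpLN)$ points.

For each net point $w$, order $V$ by decreasing $|w_i|$. Put $k=\lceil\sqrt p\,N\rceil$. We require that, for every $j$ with $k\le j\le|V|$, at least $\vartheta j/2$ of the first $j$ elements lie outside $B$. By Hoeffding's inequality this fails with probability at most $C\exp(-\vartheta^2k/2)$. Since $\sqrt p\gg pL$, it holds whp for all net points.

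Suppose that this event and those of Lemma~\ref{labels} hold; otherwise take $U=\emptyset$. Let $T=V\cup B'$ and
\[
\nu=\eps pLN+\eps^2|h|^2 .
\]
Since $Fh=0$, we have $|Fh_T|^2\le|h_{T^c}|^2\le C\nu$. So $h$ is within squared distance $C\nu$ of its projection on $\mathcal K_T$. Hence some multiple $w$ of a point of the net for $T$ satisfies $|h-w|^2\le C\nu$. In particular $|w_{(B\cup B')^c}|^2\le C\nu$.

Let $U$ consist of $B'\setminus B$ and the first $k$ elements of $V$ in the order of that net point. For $\tau>0$, let $j$ be the number of $i\in V$ with $w_i^2>\tau$. If $j\le k$, all these indices belong to $U$. If $j>k$, at least $\vartheta j/2-pN\ge\vartheta j/4$ of them lie outside $B\cup B'$. In both cases
\[
\#\{i\notin U:w_i^2>\tau\}\le\tfrac4\vartheta\,\#\{i\notin B\cup B':w_i^2>\tau\}.
\]
Integrating over $\tau$ gives $|w_{U^c}|^2\le C\nu$, and so $|h_{U^c}|^2\le C\nu$. Taking expectations and using Lemma~\ref{or} proves the claim for small $\eps$.
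\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{T3}]
The total capped loss of $\hat x(B')$ is at most $K\eps|U|+(|e|+|h_{U^c}|)^2$. By Lemmas~\ref{or} and~\ref{local},
\[
\limsup_{N\to\infty}E_K(F)/\eps\le3K\sqrt p+\big(\sqrt{c_*+C\eps}+p^{1/4}\big)^2 .
\]
This tends to $c_*$ as $\eps\to0$, so $R\le c_*$ for a diffuse sequence.
\end{proof}

\subsection{Removing the localized error}\label{remove}

Now assume (\ref{incoh}). The vector $w=h_U$ is sparse and nearly in the kernel, so $\frac MNw\approx-Qw$. Because the entries of $Q$ are small, $Qw$ can be approximated from a sample of $w$ much smaller than its support. This leaves few possible shapes for $w$.

Define
\begin{multline*}
W=\eps\sqrt p\,N+|h_{U^c}|^2+\sum_{i\in U\setminus B}(h_i-x_i')^2\\
+\sum_ih_i^2\,\mathbf 1\{|h_i|>1/\eps\}.
\end{multline*}
We have $h_i-x_i'=e_i-e_i'-x_i$, and $x_i$ has variance $\eps$ when $i\notin B$. By Lemma~\ref{or} and Cauchy--Schwarz, the third term has expectation at most $C\eps p^{1/4}N+o(N)$. The fourth term is at most $\eps^2\sum_ih_i^4$. Thus
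\begin{equation}\label{EW}
\E W\le C\eps p^{1/4}N+o(N).
\end{equation}

\begin{lemma}\label{maurey}
Whp, $|h_U|^2\le p^{-1/8}W$.
\end{lemma}

\begin{proof}
For $\eta\le1/8$ and every $t\ne0$,
\begin{equation}\label{anti}
\Prob(|x_1-t|\le4\eta|t|)\le C_2\sqrt\eta,
\end{equation}
where $C_2$ does not depend on $\eps$. For $\phi$, this follows from its bounded density if $|t|\le\eta^{-1/2}$, and from Chebyshev's inequality otherwise. The same argument applies to $\mathcal N(0,1)$, and hence to $\mathcal N(0,\eps)$ by scaling. Fix $\eta\le1/8$ such that
\begin{equation}\label{eta}
\rho+C_2\sqrt\eta+3\eta<1 .
\end{equation}
Suppose that $w=h_U$ satisfies $|w|^2>p^{-1/8}W$.

\emph{Step 1: a dominant amplitude.} The entries with $|w_i|\le\sqrt\eps$ or $|w_i|>1/\eps$ contribute at most $4W\le|w|^2/2$. There are at most $3L$ numbers $a=2^j\sqrt\eps\le1/\eps$ with integer $j\ge0$. For one of them, the count $n=\#\{i:a<|w_i|\le2a\}$ satisfies
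\begin{equation}\label{level}
|w|^2\le24Lna^2,\qquad W\le24Lp^{1/8}na^2 .
\end{equation}
Since $W\ge\eps\sqrt p\,N$ and $a\le1/\eps$, we have $n\ge\eps^4N$.

\emph{Step 2: a short description.} Put
\[
Z=9ap^{1/4}\sqrt{LNn},\qquad m=\lceil p^{1/8}n\rceil .
\]
By (\ref{level}), $\|w\|_1\le\sqrt{|U|}\,|w|\le Z$. Let $w^\circ$ be a sum of $m$ independent vectors. With probability $|w_j|/Z$, each of them has the single non-zero entry $(Z/m)\operatorname{sign}w_j$ in position $j$. With the remaining probability it is zero. Then $w^\circ$ has mean $w$.

For an index $i$ satisfying (\ref{incoh}), the variance of $(Qw^\circ)_i$ is at most
\[
\frac Zm\sum_j|w_j|Q_{ij}^2\le\frac Zm\,|w|\sqrt{\Gamma/N}\le CLp^{1/8}a^2 .
\]
Each summand of $(Qw^\circ)_i$ is bounded by $(Z/m)(\Gamma/N)^{1/4}$, which is $o(a)$ because $n\ge\eps^4N$. By Bernstein's inequality, for large $N$, the probability that $|(Q(w^\circ-w))_i|>\alpha\eta a/4$ is at most $2\exp(-c/(Lp^{1/8}))\le\eps^5$. We can therefore fix a realization of $w^\circ$ for which this happens at no more than $\eps^5N+o(N)\le2\eps n$ indices.

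Set $\tilde w=-\frac NMQw^\circ$. Then
\[
\tfrac MN(w-\tilde w)=Pw+Q(w^\circ-w),
\]
and $|Pw|^2=|Ph_{U^c}|^2\le W$. By (\ref{level}) and the definition of $W$, all but $2\eps n+CLp^{1/8}n\le\eta n/2$ indices $i$ satisfy both
\[
|w_i-\tilde w_i|\le\eta a\quad\text{and}\quad\big(i\in U\setminus B\Rightarrow|w_i-x_i'|\le\eta a\big).
\]

Let $J=\{i:|\tilde w_i|\ge a/2\}$. Then $|J|\ge n/2$. A non-exceptional $i\in J$ has $w_i\ne0$, so it lies in $U$. Consequently, at least $(1-\eta)|J|$ elements of $J$ satisfy
\begin{equation}\label{match}
i\in B\qquad\text{or}\qquad|x_i'-\tilde w_i|\le4\eta|\tilde w_i| .
\end{equation}

\emph{Step 3: counting.} Given $a$ and $n$, the vector $(m/Z)w^\circ$ has integer entries and $\ell_1$ norm at most $m$. So $\tilde w$ belongs to a deterministic family of size at most
\[
\binom{2N+m}{m}\le\exp(CLp^{1/8}n).
\]
Fix a member of this family with $|J|\ge n/2$. The set $B$ is iid, and $x'$ has the prior law. By Hoeffding's inequality and (\ref{anti}), except with probability $2\exp(-\eta^2n)$, the first condition in (\ref{match}) holds for at most $(\rho+\eta)|J|$ elements of $J$ and the second for at most $(C_2\sqrt\eta+\eta)|J|$. This uses no independence between $B$ and $x'$.

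By (\ref{eta}), these two counts sum to less than $(1-\eta)|J|$. A union bound over the family, over $a$ and over $n\ge\eps^4N$ shows that the event we supposed has probability $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
By (\ref{EW}) and Lemmas~\ref{or}, \ref{local} and~\ref{maurey}, $\E|h|^2\le C\eps p^{1/8}N+o(N)$. Since $E(F)\le\E|h-e|^2/N$,
\[
\limsup_{N\to\infty}E(F)\le\eps\big(\sqrt{c_*+C\eps}+Cp^{1/16}\big)^2 .
\]
Finally, $p^{1/16}=\eps^{\kappa/80}$.
\end{proof}

\section{Discussion}

\subsection{Fourier, Gaussian and sparse matrices}\label{examples}

Explicit fast matrices satisfy Theorem~\ref{T2} at every rational rate $\alpha=l/k$. Let $N\equiv1\pmod{2k}$ be prime. The $k$th powers form a subgroup of the non-zero residues modulo $N$, and it contains $-1$. Measure the Fourier coefficients of $x$ at the frequencies in $l$ cosets of this subgroup. Then $P$ is a real circulant matrix of rank $l(N-1)/k$. The standard bound on Gauss sums gives $|P_{ij}|\le l/\sqrt N$ for $i\ne j$, so the sequence is $l^4$-incoherent. Real equiangular tight frames are covered as well, and so is the union of the standard basis and a Hadamard basis.

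For an iid Gaussian matrix, $P_{ii}=M/N+O(N^{-1/2})$ in probability, and the rest of row $i$ is $\sqrt{P_{ii}(1-P_{ii})}$ times a uniform unit vector. Hence $N\sum_jQ_{ij}^4\to3\alpha^2(1-\alpha)^2$ in probability, and (\ref{incoh}) holds whp with $\Gamma=1$. Seeding is designed to reach the Bayes error of this ensemble. Theorems~\ref{T1} and~\ref{T2} show that, at fixed $\alpha>\rho$, no design improves on that target to leading order.

Sparse matrices behave differently. Suppose that, before orthonormalization, each row and each column has at most $k$ non-zero entries. A normalized row $u$ with support $S$ satisfies
\[
1-\tfrac MN=u^{\top}Qu\le\Big(k^2\sum_{i,j\in S}Q_{ij}^4\Big)^{1/4}.
\]
Each pair $(i,j)$ lies in at most $k$ such supports, so $\liminf_N\gamma(F)\ge\alpha(1-\alpha)^4/k^3$. By Theorem~\ref{T3}, these matrices are strictly suboptimal for small $\eps$, whatever the estimator.

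\subsection{Presence of noise}

Theorem~\ref{T2} also gives stability for an exactly sparse signal $s$ with component law $\rho\phi+(1-\rho)\delta_0$. If $F$ has orthonormal rows, adding white Gaussian noise of variance $\eps$ to $Fs$ is equivalent to observing $F(s+\sqrt\eps\,z)$ with $z$ standard normal. After division by $\sqrt{1+\eps}$, the vector $s+\sqrt\eps\,z$ belongs to our model. Every incoherent sequence therefore recovers $s$ with asymptotic MSE $O(\eps)$ at every rate above $\rho$. For these signal laws, the Fourier matrices above answer the question of \cite{WV} on deterministic constructions.

\subsection{What is not proved}

Our results determine the leading order in $\eps$ at a fixed rate. They do not show that the replica value is exactly optimal, or exactly universal, at fixed $\eps$. Nor do they locate $\alpha_{\rm opt}(\eps)$ for deterministic matrices. The exponent $\kappa/80$ has not been optimized.

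For the uncapped MSE, we proved that diffuseness is necessary and that incoherence is sufficient. We do not know whether diffuseness alone suffices.

Finally, our estimator samples from the posterior. Theorem~\ref{T2} shows that the measurements contain the necessary information, but it gives no efficient algorithm for extracting it below $\alpha_{\rm BP}$.

\end{document}
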